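\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cert}{cert}
\DeclareMathOperator{\diag}{diag}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\inj}{\mathrm{inj}}

\begin{document}

\title{Algorithmic Limits of Dense Associative Memory:\\
Certifiable Capacity and Undetectable False Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Dense Associative Memory (DAM) of order $n\ge3$ on $N$ neurons stores about $N^{n-1}$ random patterns. That statement concerns an ensemble, and it gives no way to check that a particular network corrects every small corruption. We determine how much of the capacity can be verified in polynomial time.

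With $p$ random patterns, the threshold for the verifiable basin radius is
\[
k_*=\sqrt N\,\bigl(N^{n-1}/p\bigr)^{1/(n-2)}.
\]
We give a deterministic polynomial-time certificate that is sound for every pattern set. It guarantees retrieval in $O(\log N)$ sweeps and tolerance of adversarial corruption before every sweep. On random patterns it certifies radius $\min\{N,k_*\}$ up to logarithmic factors, all the way to the classical storage threshold. Under the bipartite planted clique conjecture, no polynomial-time algorithm certifies radius $N^{\varepsilon}k_*$. Basins of linear radius therefore exist up to $p\approx N^{n-1}$, but can be certified only up to $p\approx N^{n/2}$.

Above $N^{n/2}$ the gap can be exploited. Small changes to at most $\sqrt p$ patterns implant a false memory, and one fixed trigger of $o(N)$ bits sends every stored pattern to it. Under the same conjecture, no efficient test detects the changes.
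\end{abstract}

\section{Introduction}

A DAM of order $n$ \cite{KH} with patterns $\Xi=(\xi^1,\dots,\xi^p)$ in $\{-1,+1\}^N$ has energy
\begin{equation}
E(x)=-\frac1{N^{n-1}}\sum_{\mu=1}^p\langle\xi^\mu,x\rangle^n .
\end{equation}
Retrieval starts from a corrupted pattern, called the cue, and lowers the energy one neuron at a time.

Gaikwad \cite{G} proposed an algorithmic theory of this model. Its aim is a condition that can be verified on a given finite pattern set, that implies fast and adversarially robust retrieval, and that still permits about $N^{n-1}$ patterns. The conditions in \cite{G} range over all states in a basin, of which there are exponentially many, and no procedure for checking them is given. This leaves open whether any efficiently checkable condition can meet the aim.

We answer this question for random patterns, at every load up to the storage threshold. Such a condition exists for about $\sqrt N$ adversarial errors. For $k\ge\sqrt N$ errors, the verifiable load is $N^{3n/2-2}/k^{n-2}$, which falls to $N^{n/2}$ when $k$ is linear in $N$. In the cubic model the boundary is $pk\approx N^{5/2}$. The algorithm is unconditional. The matching lower bound applies to all polynomial-time algorithms and assumes the bipartite planted clique conjecture.

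Section~\ref{sec:results} states the results and Section~\ref{sec:framework} gives the main lemmas. Full proofs are in Appendix~\ref{app}.

\section{Related Work}

The $N^{n-1}$ scaling for higher-order versions of Hopfield's network \cite{H} is classical \cite{Gar,New,KH}. Newman \cite{New} proved that energy barriers surround the patterns. Koml\'os and Paturi \cite{KP} proved correction of linearly many worst-case errors for $n=2$, and our retrieval criterion follows their use of error contraction and energy barriers. Correction of random errors at higher order is treated in \cite{Bur,Dem}, and the limiting dynamics in \cite{Mim}. These results hold with high probability over the patterns. They do not address verification.

Our certificate builds on methods for bounding tensor norms. Barak et al.\ \cite{BBH} certify the $2\to4$ norm of random matrices. Ge and Ma \cite{GM} certify the injective norm of random third-order tensors of rank almost $N^{3/2}$. Lemma~\ref{lem:cert} extends their unfolding and decoupling argument to weighted tensors of any order. The exponent $n/2$ also appears in lower bounds for restricted algorithms for tensor decomposition \cite{Wein} and non-Gaussian component analysis \cite{DH}. See \cite{THZ} for recent lower bounds on norm approximation.

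Reductions from planted clique to statistical problems were developed in \cite{BR,MW,BBHu,BB}. We take the conversion of bits to Gaussians and the spreading of a signal by rotation from that literature. Proving hardness of certification by hiding a violation in a random-looking instance is the method of \cite{WBP,BKW}. Undetectable backdoors for classifiers were introduced in \cite{GKVZ}. To our knowledge, neither the threshold $k_*$ nor a computational gap for certifying retrieval in DAM has been established before.

\section{Problem Formulation}

\subsection{Model and Updates}

Fix $n\ge3$ and put $F=-E$. The field at neuron $i$ is
\[
\phi_i(x)=\tfrac12\bigl(F(+1,x_{-i})-F(-1,x_{-i})\bigr).
\]
An update sets $x_i\gets\sign\phi_i(x)$ and leaves $x_i$ unchanged at a tie. This is the rule of \cite{KH} and the best-response rule of \cite[Appendix A]{G}. Every flip strictly increases $F$, and the fixed points are the pure Nash equilibria of the associated potential game.

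A schedule is \textbf{fair} if it updates every neuron infinitely often. A \textbf{sweep} consists of $N$ updates at independent uniformly random neurons. We write $\dist$ for Hamming distance.

\subsection{Certified Retrieval}

A pattern set has \textbf{radius $k$} if, for every $\nu$, every cue within distance $k$ of $\xi^\nu$ converges to $\xi^\nu$ under every fair schedule.

A \textbf{certifier} is a polynomial-time algorithm, possibly randomized, with input $(\Xi,k)$. It must be sound: for every $\Xi$ that does not have radius $k$, it accepts with probability at most $1/3$. Radius $k(N)$ is \textbf{certifiable} with $p(N)$ patterns if some certifier accepts uniformly random patterns with probability at least $2/3$ for all large $N$. Parameter sequences are assumed computable in time polynomial in $N$. Throughout,
\[
k_*=\sqrt N\,\bigl(N^{n-1}/p\bigr)^{1/(n-2)} .
\]

The lower bounds use the following conjecture of Brennan and Bresler \cite[Conjecture 2.3]{BB}. We need it only a polynomial factor below its threshold.

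\begin{assumption}[Bipartite Planted Clique]\label{ass:bpc}
Fix $\delta\in(0,1/2)$, let $N\le p\le N^{O(1)}$, and put
\[
r=\lfloor \sqrt p\,N^{-\delta}\rfloor,\qquad \ell=\lfloor N^{1/2-\delta}\rfloor .
\]
Consider a uniform matrix in $\{0,1\}^{p\times N}$, and such a matrix with a uniformly chosen $r\times\ell$ submatrix set to $1$. The acceptance probabilities of any randomized polynomial-time algorithm on these two inputs differ by $o(1)$.
\end{assumption}

\section{Main Results}\label{sec:results}

\begin{theorem}[Verifiable Retrieval]\label{thm:sound}
There is a deterministic polynomial-time algorithm that, on any pattern set, either abstains or outputs an integer $\hat k\ge1$. If it outputs $\hat k$, the following hold for every $\nu$.
\begin{enumerate}[label=(\alph*)]
\item The pattern set has radius $\hat k$. In particular, $\xi^\nu$ is the only fixed point within distance $\hat k$ of $\xi^\nu$.
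\item From any cue within distance $\hat k$ of $\xi^\nu$, the state after $T$ sweeps is $\xi^\nu$ with probability at least $1-\hat k e^{-0.9T}$.
\item Start within distance $\hat k/2$ of $\xi^\nu$, and let an adaptive adversary flip at most $\hat k/2$ bits before each sweep. With probability at least $1-Te^{-\hat k/200}$, each of the first $T$ sweeps ends within distance $\hat k/2$ of $\xi^\nu$.
\end{enumerate}
\end{theorem}

Let $c_*=1/(2n\,(2n-3)!!)$. This is the classical constant for storing all patterns exactly \cite{Bur}.

\begin{theorem}[Certified Radius]\label{thm:complete}
Fix $c<c_*$. There are $\rho,C>0$ such that, for $p\le cN^{n-1}/\log N$ uniformly random patterns, with probability $1-o(1)$:
\begin{enumerate}[label=(\alph*)]
\item the algorithm outputs $\hat k\ge\min\{\rho N,\;k_*/\log^CN\}$;
\item the pattern set has radius $\rho N$.
\end{enumerate}
\end{theorem}

Part (b) is a higher-order analogue of \cite{KP}. We include it to show that the next theorem describes a purely computational obstruction.

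\begin{theorem}[Optimality]\label{thm:hard}
Suppose Assumption~\ref{ass:bpc} holds. Fix $\varepsilon>0$, and let $p\le N^{n-1}$ and $N^\varepsilon k_*\le k\le N$. Then radius $k$ is not certifiable. This remains true if soundness is required only on pattern sets in which every stored pattern has a cue of strictly lower energy within distance $k$.
\end{theorem}

Since $k_*=N$ at $p=N^{n/2}$, a linear radius is certifiable for $p\le N^{n/2}/\operatorname{polylog}N$. Under Assumption~\ref{ass:bpc}, no linear radius is certifiable for $N^{n/2+\varepsilon}\le p\le N^{n-1}$. At $p=cN^{n-1}/\log N$ the true radius is linear, while the certifiable radius has exponent $1/2$.

\begin{theorem}[Undetectable False Memories]\label{thm:false}
Fix $\varepsilon\in(0,1/2]$, put $\delta=\varepsilon/(10n)$, and let $N^{n/2+\varepsilon}\le p\le N^{n-1}$. Let $\Xi$ and $\sigma\in\{-1,+1\}^N$ be independent and uniform. A randomized polynomial-time procedure turns $(\Xi,\sigma)$ into a pattern set $\tilde\Xi$ with the following properties, of which (a) and (b) hold with probability $1-o(1)$.
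\begin{enumerate}[label=(\alph*)]
\item At most $\sqrt p$ patterns are changed, each in at most $N^{3/4}$ bits. Every pattern of $\tilde\Xi$ is at distance $(1/2+o(1))N$ from $\sigma$.
\item Take any pattern of $\tilde\Xi$ and overwrite its first $\lceil N^{1-\delta}\rceil$ bits with those of $\sigma$. From this cue, under every fair schedule, the network storing $\tilde\Xi$ ends within distance $o(N)$ of $\sigma$.
\item Under Assumption~\ref{ass:bpc}, every polynomial-time test has advantage $o(1)$ in distinguishing $\tilde\Xi$ from uniformly random patterns.
\item Unconditionally, $|\EE f(\tilde\Xi)-\EE f(\Xi)|\le o(1)\sqrt{\Var f(\Xi)}$ uniformly over real polynomials $f$ of degree at most $N^\delta$.
\end{enumerate}
\end{theorem}

\section{Analytical Framework}\label{sec:framework}

\subsection{Contraction Analysis}

Let $\eta^\nu(x)\in\mathbb R^N$ be the part of $\phi(x)$ contributed by the patterns other than $\xi^\nu$. Let $\kappa$ and $\bar\kappa$ be the minimum and maximum of the margins $\xi_i^\nu\phi_i(\xi^\nu)$ over all $i$ and $\nu$. We control the interference in Euclidean norm, which allows a few neurons to receive the wrong field.

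\begin{lemma}[Retrieval Criterion]\label{lem:criterion}
Suppose $\kappa>0$, and let $K$ be an integer with $1\le K\le\min\{N,\kappa N/(8n^2)\}$. Suppose that for all $\nu$ and all $x$ with $\dist(x,\xi^\nu)\le K$,
\begin{equation}\label{eq:criterion}
\|\eta^\nu(x)-\eta^\nu(\xi^\nu)\|_2\le\frac\kappa8\sqrt{\dist(x,\xi^\nu)} .
\end{equation}
Then (a)--(c) of Theorem~\ref{thm:sound} hold with $\hat k=\lfloor\kappa K/(4\bar\kappa)\rfloor$.
\end{lemma}

\subsection{Spectral Certificate}

Condition \eqref{eq:criterion} still ranges over exponentially many states. We reduce it to polynomially many tensor norms. The injective norm $\|\cT\|_\inj$ of a tensor is the maximum of its multilinear form over unit vectors.

Let $q$ be the least power of two with $q\ge n$. Fix a family of $O(N^n)$ colorings $\chi:[N]\to[q]$ such that a uniform member gives independent uniform colors to any $n$ distinct neurons. For example, evaluate all polynomials of degree less than $n$ at $N$ points of the smallest binary field with at least $\max\{N,q\}$ elements, and keep $\log_2q$ bits.

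Write $\xi^{\mu,t}$ for the restriction of $\xi^\mu$ to color class $t$. For each $\nu$, $\chi$ and $2\le j\le d\le n$, define
\begin{equation}\label{eq:tensors}
\cT^{\nu,\chi}_{d,j}=\sum_{\mu\ne\nu}w_\mu\,\xi^{\mu,1}\otimes\dots\otimes\xi^{\mu,j},
\qquad
w_\mu=\prod_{t=j+1}^d\frac{\langle\xi^{\mu,t},\xi^{\nu,t}\rangle}{\sqrt N}.
\end{equation}
For random patterns, the coloring makes the weights and the $j$ factors independent.

\begin{lemma}[Interference Bound]\label{lem:tensor}
Suppose $L_j\ge\|\cT^{\nu,\chi}_{d,j}\|_\inj$ for all $\nu,\chi,d,j$, and let $A=n^2\,n!\,(4q)^n$. Then \eqref{eq:criterion} holds whenever
\begin{equation}\label{eq:test}
A\sum_{j=2}^n\frac{L_j}{N^{n/2}}\Bigl(\frac KN\Bigr)^{(j-2)/2}\le\frac\kappa8 .
\end{equation}
\end{lemma}

We say that an event has \emph{overwhelming probability} if it fails with probability $N^{-\omega(1)}$.

\begin{lemma}[Certified Tensor Norm]\label{lem:cert}
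Let $3\le j\le n$ and $\cT=\sum_{\mu\le p}w_\mu\,a_1^\mu\otimes\dots\otimes a_j^\mu$, where $a_t^\mu\in\{-1,+1\}^{N_t}$ and $N_t\le N$. From these data one can compute in polynomial time a number $\cert(\cT)\ge\|\cT\|_\inj$. If $p\le N^{n-1}$, $w$ is fixed, and all the signs are independent and uniform, then with overwhelming probability
\[
\cert(\cT)\le\|w\|_\infty\bigl(9N^{j/2}+\sqrt p\,N^{j/4}\log^CN\bigr).
\]
\end{lemma}

For $j=2$, let $\cert$ be the matrix operator norm. The algorithm is as follows.
\begin{enumerate}
\item Compute $\kappa$, $\bar\kappa$ and $L_j=\max_{\nu,\chi,d}\cert(\cT^{\nu,\chi}_{d,j})$.
\item Find the largest integer $K$ with $1\le K\le\min\{N,\kappa N/(8n^2)\}$ that satisfies \eqref{eq:test}.
\item Output $\hat k=\lfloor\kappa K/(4\bar\kappa)\rfloor$. Abstain if no such $K$ exists or if $\hat k=0$.
\end{enumerate}
Theorem~\ref{thm:sound} follows from Lemmas~\ref{lem:criterion} and~\ref{lem:tensor} and the deterministic part of Lemma~\ref{lem:cert}.

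\subsection{Hardness Analysis}

A planted biclique can be spread over $k$ neurons without changing the distribution of instances that have no biclique.

\begin{lemma}[Hidden Bias]\label{lem:plant}
Let $r,\ell$ be as in Assumption~\ref{ass:bpc} and let $\sqrt N\le k\le N$. There is a randomized polynomial-time map from $\{0,1\}^{p\times N}$ to pattern sets with the following properties, up to $o(1)$ in total variation. A uniform matrix is mapped to uniform patterns. A planted matrix is mapped to this ensemble: draw a uniform $r$-subset $R\subseteq[p]$ and an independent random vector $b\in[-1,1]^N$, then draw independent signs with
\[
\EE[\xi_i^\mu\mid R,b]=b_i\,\mathbf 1[\mu\in R].
\]
With probability $1-o(1)$,
\begin{equation}\label{eq:b}
|\operatorname{supp}b|\le k,\qquad\|b\|_2^2\le\ell,\qquad
\sqrt{k\ell}/\log^3N\le\|b\|_1\le\sqrt{k\ell}.
\end{equation}
\end{lemma}

This explains the threshold. Overwrite a stored pattern by $\sign b$ on the support of $b$. Its own term in $N^{n-1}F$ falls by $O(kN^{n-1})$. The biased patterns add about $r\|b\|_1^n\approx\sqrt p\,(k\sqrt N)^{n/2}$. These two quantities are equal at $k=k_*$, the same point at which the $j=n$ term of \eqref{eq:test} stops being small.

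\section{Adversarial Interpretation}

Robustness is often assessed by running attacks against a network. Above $N^{n/2}$ patterns, a network can resist every efficient attacker who sees all its patterns, while someone who knows $\sigma$ defeats it with $o(N)$ bit flips.

\begin{proposition}[Failure of Efficient Attacks]
Suppose Assumption~\ref{ass:bpc} holds and $N^{n/2+\varepsilon}\le p\le cN^{n-1}/\log N$ with $c<c_*$. Take $\rho$ from Theorem~\ref{thm:complete} and $\tilde\Xi$ from Theorem~\ref{thm:false}. Any polynomial-time algorithm given $\tilde\Xi$ has probability $o(1)$ of finding a cue within distance $\rho N$ of a pattern that cyclic updates fail to return to that pattern.
\end{proposition}

\begin{proof}
The function $N^{n-1}F$ is integer-valued and at most $pN^n$ in absolute value. Cyclic updates therefore stop in polynomial time, so a proposed cue can be tested efficiently. For uniform patterns, with probability $1-o(1)$ no such cue exists, by Theorem~\ref{thm:complete}(b). A successful algorithm would thus contradict Theorem~\ref{thm:false}(c).
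\end{proof}

\section{Positioning Against Gaikwad (2026)}

The question studied here and the three forms of guarantee in Theorem~\ref{thm:sound} come from \cite{G}. Our proofs use none of its results, and its separation condition cannot replace \eqref{eq:criterion}. That condition bounds every competing overlap by $\beta$ on all states whose target overlap is at least $\gamma$. For random patterns, moving $\lfloor(1-\gamma)N/2\rfloor$ bits from the target toward another pattern produces a competing overlap of $1-\gamma-o(1)$. So $\beta$ cannot tend to zero, as is asserted in the verification for random patterns in \cite{G}. Table~\ref{tab} compares the two analyses.

\begin{table}[h]
\centering\small
\caption{Assumed and certified retrieval guarantees}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Property & Gaikwad (2026) & This work\\
\midrule
Pattern condition & Bounds on all basin states & Polynomial-time test\\
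Convergence & $O(\log N)$ sweeps, given the condition & $O(\log N)$ sweeps, certified\\
Corruption per sweep & Linear, given the condition & $\min\{N,k_*\}$ up to logarithms, certified\\
Load at linear radius & Stated as about $N^{n-1}$ & About $N^{n/2}$, certified\\
Limits of verification & Not considered & Matching exponent (Assumption~\ref{ass:bpc})\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Robust retrieval in a DAM can be verified in polynomial time up to radius about $k_*$, and under Assumption~\ref{ass:bpc} this exponent is optimal. At linear radius, each additional order of interaction multiplies the storage capacity by $N$ but the certifiable capacity by only $\sqrt N$.

The results have three limitations. First, the lower bound uses the unbalanced bipartite conjecture, which we do not derive from the ordinary planted clique conjecture. Some assumption is needed: condition \eqref{eq:criterion} is in coNP, so if P${}={}$NP the proof of Theorem~\ref{thm:complete}(b) would give a certifier for linear radius. Second, the bounds match in their exponents and leave lower-order factors undetermined. Third, the running time is a polynomial of degree $O(n)$ and the constants are large, so the certificate is not yet practical.

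It remains open whether a non-Hebbian learning rule of order $n$ can exceed $N^{n/2}$ certified patterns, and how much subexponential running time improves the certified radius.

\appendix
\section{Proofs of Main Results}\label{app}

\subsection{Notation and Local Field Decomposition}

Constants $C$ depend only on $n$ and the fixed parameters, and may change from line to line. In probabilistic statements $N$ is large. We abbreviate ``with overwhelming probability'' to w.o.p. For matrices, $\|\cdot\|$ is the operator norm. Computed norms are rounded upward, and continuous random variables are sampled to polynomially many bits. The first convention preserves soundness, and the second changes the output distributions by $o(1)$.

Let $g(s)=\frac12((s+1)^n-(s-1)^n)$. Then
\begin{equation}\label{eq:field}
\phi_i(x)=N^{1-n}\sum_\mu\xi_i^\mu\,g\Bigl(\sum_{l\ne i}\xi_l^\mu x_l\Bigr).
\end{equation}

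We also need a multilinear expansion. Products of vectors are taken entrywise. Put $D_0=1$ and
\[
D_d(y_1,\dots,y_d)=\sum_{i_1,\dots,i_d\text{ distinct}}y_{1,i_1}\cdots y_{d,i_d}.
\]
For $y\in\{-1,+1\}^N$, reducing by $y_i^2=1$ gives
\begin{equation}\label{eq:multi}
\Bigl(\sum_iy_i\Bigr)^n=\sum_{d=0}^nc_dD_d(y,\dots,y),
\qquad c_n=1,\quad c_{n-1}=0,\quad0\le c_d\le n!\,N^{(n-d)/2}.
\end{equation}
The bound holds because a word of length $n$ that reduces to a given $d$-set is an arrangement of that set and $(n-d)/2$ repeated pairs. Since $\phi$ is the gradient of the multilinear extension of $F$,
\begin{equation}\label{eq:grad}
N^{n-1}\langle u,\phi(x)\rangle=\sum_\mu\sum_{d=1}^nd\,c_d\,D_d(\xi^\mu u,\xi^\mu x,\dots,\xi^\mu x).
\end{equation}
A tuple of distinct neurons receives the colors $1,\dots,d$ with probability $q^{-d}$, and a tuple with a repetition never does. Hence
\begin{equation}\label{eq:color}
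D_d(y_1,\dots,y_d)=q^d\,\EE_\chi\prod_{t=1}^d\ \sum_{i:\chi(i)=t}y_{t,i}.
\end{equation}

Besides the scalar Hoeffding and Bernstein inequalities, we use four standard results. Here $\epsilon_i,\epsilon_i'$ are independent uniform signs and $e_i$ are the standard basis vectors.
\begin{enumerate}[label=(T\arabic*)]
\item \emph{Matrix Chernoff} \cite{Tr}. Let $X_i$ be independent positive semidefinite $D\times D$ matrices with $\|X_i\|\le L$ and $\|\sum\EE X_i\|\le m$. Then $\Pr[\|\sum X_i\|\ge t]\le D(em/t)^{t/L}$ for $t\ge em$. If $D=N^{O(1)}$, it follows that $\|\sum X_i\|\le e^2m+L\log^2N$ w.o.p.
\item \emph{Matrix Rademacher series} \cite{Tr}. For fixed $D_1\times D_2$ matrices $A_i$, let $V$ be the larger of $\|\sum A_i\otimes e_i\|$ and $\|\sum A_i\otimes e_i^\top\|$. Then $\Pr[\|\sum\epsilon_iA_i\|\ge t]\le(D_1+D_2)e^{-t^2/(2V^2)}$. In polynomial dimension the norm is thus at most $V\log N$ w.o.p.
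\item \emph{Decoupling} \cite{PM}. For fixed matrices $A_{il}$ and an absolute constant $C$,
\[
\Pr\Bigl[\Bigl\|\sum_{i\ne l}\epsilon_i\epsilon_lA_{il}\Bigr\|\ge t\Bigr]\le
C\Pr\Bigl[C\Bigl\|\sum_{i\ne l}\epsilon_i\epsilon'_lA_{il}\Bigr\|\ge t\Bigr].
\]
\item \emph{Marcinkiewicz--Zygmund.} For independent centered real $X_i$ and $t\ge2$, $\|\sum X_i\|_{L^t}\le C_t(\sum\|X_i\|_{L^t}^2)^{1/2}$.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:criterion} (Retrieval Criterion)}

\begin{proof}
Write $\xi=\xi^\nu$, and let $s=\dist(x,\xi)\le K$. On $[-(N-1),N-1]$ we have $|g'|\le n^2N^{n-2}$. So the target's term in \eqref{eq:field} changes by at most $2n^2s/N\le\kappa/4$ between $\xi$ and $x$. Together with \eqref{eq:criterion}, this gives
\begin{equation}\label{eq:split}
\xi_i\phi_i(x)=\xi_i\phi_i(\xi)+u_i+v_i,\qquad\|u\|_\infty\le\kappa/4,\quad\|v\|_2\le\kappa\sqrt s/8 .
\end{equation}

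\noindent\textbf{Step 1: Few fields are wrong.}
If $\xi_i\phi_i(x)\le0$, then $|v_i|\ge3\kappa/4$. At most $s/36$ neurons have this property.

\medskip\noindent\textbf{Step 2: An energy barrier.}
Let $S$ be the set where $x$ and $\xi$ differ. Obtain $y^t$ from $\xi$ by flipping each bit of $S$ independently with probability $t$. Then
\[
\frac d{dt}\EE F(y^t)=-2\,\EE\sum_{i\in S}\xi_i\phi_i(y^t).
\]
Apply \eqref{eq:split} to $y^t$. By Cauchy--Schwarz, $|\sum_{i\in S}(u_i+v_i)|\le3\kappa s/8$. Integrating over $t\in[0,1]$ gives
\[
\kappa s\le F(\xi)-F(x)\le3\bar\kappa s .
\]
A trajectory starting within distance $\hat k$ therefore always has $F\ge F(\xi)-3\kappa K/4$. It never reaches distance $K$, so Step 1 applies at all times.

\medskip\noindent\textbf{Step 3: Convergence.}
Under a fair schedule the trajectory ends at a fixed point. There every wrong neuron has $\xi_i\phi_i\le0$, so $s\le s/36$ and $s=0$. This proves (a).

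Under random updates, let $s_t$ be the distance after $t$ steps. By Step 1 it decreases with probability at least $35s_t/(36N)$ and increases with probability at most $s_t/(36N)$. Thus $\EE s_{t+1}\le(1-0.9/N)\EE s_t$, and Markov's inequality proves (b).

\medskip\noindent\textbf{Step 4: Repeated corruption.}
For $0\le\lambda\le0.1$ we have $(e^\lambda-1)-35(1-e^{-\lambda})\le-32\lambda$. Hence
\[
\EE[e^{\lambda s_{t+1}}\mid x^{(t)}]\le\exp\bigl(\lambda(1-0.8/N)s_t\bigr).
\]
For a sweep with $s_0\le\hat k$, iteration gives $\EE e^{0.1s_N}\le\exp(0.1e^{-0.8}\hat k)\le e^{0.045\hat k}$. So $\Pr[s_N>\hat k/2]\le e^{-\hat k/200}$. A sweep that ends within $\hat k/2$ is followed by one that starts within $\hat k$. A union bound over the first failing sweep proves (c).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tensor} (Interference Bound)}

\begin{proof}
Write $x=\xi^\nu+v$ with $\|v\|_2=2\sqrt s$ and $s\le K$, and let $u$ be a unit vector. Expand \eqref{eq:grad} in $v$ and apply \eqref{eq:color}. With superscripts denoting restriction to color classes,
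\[
N^{n-1}\langle u,\eta^\nu(x)-\eta^\nu(\xi^\nu)\rangle
=\sum_{2\le j\le d\le n}d\binom{d-1}{j-1}c_d\,q^dN^{(d-j)/2}\,
\EE_\chi\cT^{\nu,\chi}_{d,j}(u^1,v^2,\dots,v^j).
\]
The bound on $c_d$ in \eqref{eq:multi} gives
\[
\|\eta^\nu(x)-\eta^\nu(\xi^\nu)\|_2\le A\sum_{j=2}^nN^{1-n+(n-j)/2}L_js^{(j-1)/2}
=A\sqrt s\sum_{j=2}^n\frac{L_j}{N^{n/2}}\Bigl(\frac sN\Bigr)^{(j-2)/2}.
\]
Now use $s\le K$ and \eqref{eq:test}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cert} (Certified Tensor Norm)}

\begin{proof}
Rescale so that $\|w\|_\infty=1$.

\medskip\noindent\textbf{Step 1: Gram matrices.}
Let $G_h$ be the $p\times p$ Gram matrix of the vectors $a_1^\mu\otimes\dots\otimes a_h^\mu$. We claim that w.o.p.
\begin{equation}\label{eq:gram}
\|G_h\|\le S_h:=8N^h+p\log^{2h}N .
\end{equation}
The matrix $G_0$ is all ones and has norm $p$. For $h\ge1$, write $G_h=\sum_i\Delta_iG_{h-1}\Delta_i$ with $\Delta_i=\diag((a^\mu_{h,i})_\mu)$. Given $G_{h-1}$, these at most $N$ summands are independent and positive semidefinite. Each has norm $\|G_{h-1}\|$ and mean at most $N^{h-1}I$. By (T1), $\|G_h\|\le e^2N^h+S_{h-1}\log^2N\le S_h$. The same bound holds for any $h$ of the factors.

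Put $h=\lfloor j/2\rfloor$. Let $y_\mu$ be the tensor product of the first $h$ factors and $z_\mu$ that of the next $h$. Let $Y$ and $Z$ be the matrices with these columns, so $\|Y\|^2,\|Z\|^2\le S_h$ w.o.p.

\medskip\noindent\textbf{Step 2: Even order.}
For $j=2h$, set $\cert(\cT)=\|\sum_\mu w_\mu y_\mu z_\mu^\top\|$, which is at least $\|\cT\|_\inj$. If $p\log^{2h}N\le N^h$, then $\cert(\cT)\le\|Y\|\|Z\|\le9N^h$.

Otherwise, multiply each $y_\mu$ by an independent sign, which preserves its law, and apply (T2) given the vectors. This yields
\[
\cert(\cT)\le\sqrt{N^hS_h}\,\log N\le3\sqrt p\,N^{j/4}\log^{h+1}N .
\]

\medskip\noindent\textbf{Step 3: Odd order.}
For $j=2h+1$, write $a_\mu$ for the last factor. Put $\gamma_{\mu\mu'}=w_\mu w_{\mu'}\langle a_\mu,a_{\mu'}\rangle$ for $\mu\ne\mu'$, and $\gamma_{\mu\mu}=0$. Following \cite{GM}, define
\[
M=\sum_{\mu,\mu'}\gamma_{\mu\mu'}(y_\mu\otimes z_{\mu'})(y_{\mu'}\otimes z_\mu)^\top,
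\qquad\cert(\cT)^2=N\|G_{2h}\|+\|M\| .
\]
For unit vectors $y,z$, separating the diagonal terms gives
\[
\Bigl\|\sum_\mu w_\mu\langle y_\mu,y\rangle\langle z_\mu,z\rangle a_\mu\Bigr\|_2^2
\le N\sum_\mu\langle y_\mu\otimes z_\mu,y\otimes z\rangle^2+(y\otimes z)^\top M(y\otimes z).
\]
Hence $\|\cT\|_\inj\le\cert(\cT)$.

It remains to bound $\|M\|$. Replacing $a_\mu$ by $\epsilon_\mu a_\mu$ preserves the law of $M$. Condition on the vectors, assuming \eqref{eq:gram} and $\max|\gamma_{\mu\mu'}|\le\sqrt N\log N$, which hold w.o.p. Decouple the signs by (T3). Apply (T2) to the signs $\epsilon$, and then to the signs $\epsilon'$ in each of the two resulting matrices. This bounds $\|M\|$ w.o.p.\ by $C\log^2N$ times the largest norm of four matrices. They arise from $M$ by attaching $e_\mu$ to the left or right vector of each summand, and likewise $e_{\mu'}$.

Up to a reordering of coordinates, each of the four matrices equals
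\[
(U_1\otimes U_2)\diag(\gamma)(V_1\otimes V_2)^\top .
\]
Two of $U_1,U_2,V_1,V_2$ have columns $y_\mu\otimes e_\mu$ or $z_\mu\otimes e_\mu$. These columns are orthogonal, so both matrices have norm at most $N^{h/2}$. Each of the other two is $Y$ or $Z$. Therefore $\|M\|\le CN^{h+1/2}S_h\log^3N$, and
\[
\cert(\cT)^2\le NS_{2h}+CN^{j/2}S_h\log^3N\le9N^j+pN^{j/2}\log^CN .\qedhere
\]
\end{proof}

\subsection{The True Tensor Norm}

The next bound is a standard net argument. It is not efficiently verifiable, and it has $\sqrt N$ where Lemma~\ref{lem:cert} has $N^{j/4}$.

\begin{lemma}\label{lem:true}
Let $1\le j\le n$ and $p\le N^{n-1}$. Let the vectors $a_t^\mu$ have dimension at most $N$, with all entries independent, centered, and each confined to an interval of length $2$. For fixed $w$, w.o.p.
\[
\Bigl\|\sum_{\mu\le p}w_\mu a_1^\mu\otimes\dots\otimes a_j^\mu\Bigr\|_\inj
\le C\bigl(\sqrt N\|w\|_2+N^{j/2}\|w\|_\infty\bigr).
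\]
\end{lemma}

\begin{proof}
Choose a $1/(2j)$-net in each of the $j$ unit spheres. There are at most $e^{C_0N}$ tuples of net points, and the norm is at most twice the maximum over them. Fix a tuple $(u_t)$, and put $X_\mu=\prod_t\langle a_t^\mu,u_t\rangle$ and $m=4C_0N$. It suffices to bound $\sum w_\mu X_\mu$ with failure probability $O(pe^{-m/2})$. For $j=1$ this is Hoeffding's inequality.

For $j\ge2$, Hoeffding's inequality gives $\Pr[|X_\mu|>s]\le2j\exp(-s^{2/j}/2)$. Let $X'_\mu=X_\mu\mathbf 1[|X_\mu|\le m^{j/2}]$. Then $X'_\mu=X_\mu$ for all $\mu$ except with probability $2jpe^{-m/2}$. Also $|\EE X'_\mu|\le Ce^{-m/4}$, which is negligible.

If $|\theta|\le m^{1-j/2}/4$, then $|\theta X'_\mu|\le|X_\mu|^{2/j}/4$. The inequality $e^z\le1+z+z^2e^{|z|}$ and the tail bound give $\EE e^{\theta(X'_\mu-\EE X'_\mu)}\le e^{C\theta^2}$. Take
\[
\lambda=\min\bigl\{\sqrt m/\|w\|_2,\ m^{1-j/2}/(4\|w\|_\infty)\bigr\}.
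\]
By the exponential Markov inequality, except with probability $e^{-m}$,
\[
\sum_\mu w_\mu(X'_\mu-\EE X'_\mu)\le m/\lambda+C\lambda\|w\|_2^2
\le C\bigl(\sqrt m\|w\|_2+m^{j/2}\|w\|_\infty\bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:complete} (Certified Radius)}

\begin{proof}
Put $\alpha=p/N^{n-1}\le c/\log N$.

\medskip\noindent\textbf{Step 1: Margins.}
By \eqref{eq:field}, the target contributes $n+o(1)$ to $\xi_i^\nu\phi_i(\xi^\nu)$. Given $\xi^\nu$, the other contributions are independent and symmetric, with total variance at most $(1+o(1))n^2(2n-3)!!\,\alpha$. Set to zero any term in which the argument of $g$ exceeds $\sqrt N\log N$ in absolute value. W.o.p.\ this changes nothing, and the resulting terms are symmetric and bounded by $N^{-(n-1)/2+o(1)}$.

For fixed $\theta\in(0,1)$, Bernstein's inequality shows that their sum exceeds $(1-\theta)n$ in absolute value with probability at most
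\[
N^{-(1-\theta)^2/(2c(2n-3)!!)+o(1)} .
\]
Since $c<c_*$, this is $o(N^{-n})$ for small $\theta$. There are at most $N^n$ pairs $(i,\nu)$. So $\theta n/2\le\kappa\le\bar\kappa\le2n$ with probability $1-o(1)$.

\medskip\noindent\textbf{Step 2: Weights.}
Fix a tensor in \eqref{eq:tensors} and condition on $\xi^\nu$. Its weights are independent of each other and of its factors, and $\EE w_\mu^2\le1$. W.o.p.\ $\|w\|_\infty\le\log^nN$. The scalar case of (T1), applied to $\min\{w_\mu^2,\log^{2n}N\}$, gives $\|w\|_2^2\le e^2p+\log^{2n+2}N$. When $j=n$, all weights equal $1$.

There are polynomially many tensors. Lemmas~\ref{lem:cert} and~\ref{lem:true} therefore apply to all of them at once, conditionally on their weights.

\medskip\noindent\textbf{Step 3: The true radius.}
Lemma~\ref{lem:true} gives $N^{-n/2}\|\cT^{\nu,\chi}_{d,j}\|_\inj\le C\sqrt\alpha+N^{-1/2}\log^CN=o(1)$ for $j<n$. For $j=n$ it gives $O(1)$. With the true norms as $L_j$, inequality \eqref{eq:test} thus holds for $K=\lfloor\rho_0N\rfloor$, where $\rho_0$ is a small constant. Lemmas~\ref{lem:criterion} and~\ref{lem:tensor} prove (b).

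\medskip\noindent\textbf{Step 4: The certified radius.}
Now use the algorithm's values of $L_j$, and take $K=\lfloor\min\{\rho_0N,k_*/\log^{C_1}N\}\rfloor$. The $j=2$ summand in \eqref{eq:test} is $o(1)$ by Step 3. For $3\le j\le n$, Lemma~\ref{lem:cert} bounds the $j$th summand by
\[
9\|w\|_\infty N^{(j-n)/2}(K/N)^{(j-2)/2}+\sqrt\alpha\,(K/\sqrt N)^{(j-2)/2}\log^CN .
\]
The first term is $o(1)$ for $j<n$ and at most $9\sqrt{\rho_0}$ for $j=n$. Since $k_*/\sqrt N=\alpha^{-1/(n-2)}$, the second is at most
\[
\alpha^{(n-j)/(2n-4)}\log^{C-C_1/2}N,
\]
which is $o(1)$ for $C_1>2C$. So \eqref{eq:test} holds when $\rho_0$ is small, and the output is at least $\lfloor\theta K/16\rfloor$. This proves (a).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:plant} (Hidden Bias)}\label{app:plant}

\begin{proof}
\textbf{Step 1: From bits to Gaussians.}
Let $\tau=1/\log N$, and let $\psi$ and $\Phi$ be the standard normal density and distribution function. Let $f_1$ be the density of $\mathcal N(\tau,1)$ conditioned to be at most $1/(4\tau)$. It is within $e^{-\Omega(\log^2N)}$ of $\mathcal N(\tau,1)$ in total variation, and $f_1\le(e^{1/4}+o(1))\psi\le2\psi$. So $f_0=2\psi-f_1$ is also a density, and both can be sampled by rejection from $\psi$.

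Replace each entry $y\in\{0,1\}$ by an independent sample from $f_y$. A uniform bit becomes a standard Gaussian. Up to $o(1)$ in total variation, all planted entries become $\mathcal N(\tau,1)$.

\medskip\noindent\textbf{Step 2: Rotation and rounding.}
Let $B=\lfloor k/(2\ell)\rfloor=\Omega(N^\delta)$. Partition $[N]$ into blocks of sizes between $B$ and $2B$. Let $O$ be block diagonal, with independent Haar orthogonal blocks. Apply $O$ to every row and output the signs of the entries.

By rotation invariance, a uniform input gives uniform patterns. Suppose the planted submatrix is $R\times J$, and put $v=O\mathbf 1_J$. Given $R$, $J$ and $O$, the rotated rows are independent with laws $\mathcal N(\tau v\mathbf 1[\mu\in R],I)$. Their signs have the stated distribution, with
\begin{equation}\label{eq:bv}
b_i=2\Phi(\tau v_i)-1 .
\end{equation}

\medskip\noindent\textbf{Step 3: Size of the bias.}
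At most $\ell$ blocks meet $J$, so $|\operatorname{supp}b|\le2B\ell\le k$. Also $|b_i|\le|v_i|$ and $\|v\|_2^2=\ell$. This gives the upper bounds in \eqref{eq:b}.

A block contains at least $t$ points of $J$ with probability at most $(2B\ell/N)^t/t!\le1/t!$. So w.o.p.\ every block contains at most $\log N$ points of $J$, and at least $\ell/\log N$ blocks meet $J$. On each such block, $v$ is uniform on a sphere of radius in $[1,\sqrt{\log N}]$. Its $\ell_1$ norm there is at least $\sqrt B/2$, except with probability $e^{-\Omega(B)}$.

Finally, $\tau|v_i|\le1$ implies $|b_i|\ge\tau|v_i|/2$. Hence $\|b\|_1\ge\ell\sqrt B/(4\log^2N)\ge\sqrt{k\ell}/\log^3N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard} (Optimality)}

\begin{proof}
The hypotheses imply $\varepsilon\le1/2$, $k\ge N^{1/2+\varepsilon}$ and $p\ge N^{n/2}$. Apply Lemma~\ref{lem:plant} with $\delta=\varepsilon/(10n)$. In the planted ensemble, condition on $R$ and on a vector $b$ satisfying \eqref{eq:b}. Put $\beta=\|b\|_1$ and $\Lambda=r\beta^n$. Then $r\ge\sqrt N$, $\beta\ge\sqrt N$ and $\ell=o(\beta)$. Using $\sqrt p=N^{3n/4-1}k_*^{-(n-2)/2}$, we obtain
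\begin{equation}\label{eq:Lambda}
\Lambda\ge kN^{n-1}(k/k_*)^{(n-2)/2}N^{-\delta(n+2)/2-o(1)}\ge kN^{n-1+\varepsilon/3}.
\end{equation}

Fix $\nu$. By Hoeffding's inequality, w.o.p.\ $|\langle b,\xi^\nu\rangle|\le\ell+\sqrt\ell\log N=o(\beta)$. Condition on such a $\xi^\nu$. Let $x$ equal $\sign b$ on the support of $b$ and $\xi^\nu$ elsewhere, so that $\dist(x,\xi^\nu)\le k$. Write
\[
N^{n-1}\bigl(F(x)-F(\xi^\nu)\bigr)=\sum_\mu\Delta_\mu,
\qquad\Delta_\mu=\langle\xi^\mu,x\rangle^n-\langle\xi^\mu,\xi^\nu\rangle^n .
\]
The terms with $\mu\ne\nu$ are independent. Let $t\ge2$ be fixed.

\medskip\noindent\textbf{The target.}
We have $|\Delta_\nu|\le2nkN^{n-1}=o(\Lambda)$.

\medskip\noindent\textbf{Unbiased patterns.}
For $\mu\notin R\cup\{\nu\}$, the two inner products have the same law, so $\EE\Delta_\mu=0$. Each has $L^t$ norm at most $C_t\sqrt N$, and their difference has $L^t$ norm at most $C_t\sqrt k$. H\"older's inequality gives $\|\Delta_\mu\|_{L^t}\le C_t\sqrt k\,N^{(n-1)/2}$.

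\medskip\noindent\textbf{Biased patterns.}
For $\mu\in R\setminus\{\nu\}$, equation \eqref{eq:multi} and the identity $bx=|b|$ give
\[
\EE\Delta_\mu=\sum_dc_d\bigl(D_d(|b|,\dots,|b|)-D_d(b\xi^\nu,\dots,b\xi^\nu)\bigr).
\]
Every term of this sum is nonnegative. Moreover, $D_n(z,\dots,z)$ differs from $(\sum_iz_i)^n$ by at most $\binom n2\|z\|_2^2\|z\|_1^{n-2}$. Keeping only $d=n$ therefore gives $\EE\Delta_\mu\ge(1-o(1))\beta^n$. Both inner products have $L^{nt}$ norm at most $\beta+C_t\sqrt N$, so $\|\Delta_\mu\|_{L^t}\le C_t\beta^n$.

\medskip\noindent\textbf{Combining.}
The sum has mean at least $(1-o(1))\Lambda$. By (T4) and \eqref{eq:Lambda}, its centered $L^t$ norm is at most
\[
C_t\bigl(\sqrt{pkN^{n-1}}+\sqrt r\,\beta^n\bigr)\le C_t\Lambda\bigl(k^{-1/2}+r^{-1/2}\bigr)\le C_t\Lambda N^{-1/4}.
\]
Since $t$ is arbitrary, $F(x)>F(\xi^\nu)$ w.o.p. A union bound gives this for all $\nu$ at once. No trajectory from $x$ reaches $\xi^\nu$, because $F$ never decreases.

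A sound algorithm thus accepts the planted ensemble with probability at most $1/3+o(1)$. If it accepted uniform patterns with probability at least $2/3$, composing it with the map of Lemma~\ref{lem:plant} would contradict Assumption~\ref{ass:bpc}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:false} (Undetectable False Memories)}

\begin{proof}
\textbf{Step 1: Construction, and parts (a) and (c).}
Draw a uniform point on the sphere of radius $\sqrt\ell$ in $\mathbb R^N$ and replace its signs by $\sigma$. The resulting vector $v$ is again uniform on that sphere. Define $b$ by \eqref{eq:bv} and choose a uniform $r$-set $R$. For each $\mu\in R$ and each $i$, independently overwrite $\xi_i^\mu$ by $\sigma_i$ with probability $|b_i|$.

Given $R$ and $b$, the entries of $\tilde\Xi$ are independent with means $b_i\mathbf 1[\mu\in R]$. This is the ensemble produced by Steps 1 and 2 of \S\ref{app:plant} when $O$ is a single Haar block. Part (c) follows.

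Represent $v$ as a normalized Gaussian vector. With probability $1-o(1)$ we have $\|v\|_\infty=o(1)$, so $b_i=(1+o(1))\sqrt{2/\pi}\,\tau v_i$ uniformly in $i$. Put $\beta=\|b\|_1$, and let $P$ consist of the first $\lceil N^{1-\delta}\rceil$ neurons. By the law of large numbers, with probability $1-o(1)$, the bounds \eqref{eq:b} hold with $k=N$, and
\begin{equation}\label{eq:flat}
\sum_{i\in P}|b_i|=(1+o(1))N^{-\delta}\beta,
\qquad\#\{i:|b_i|\le t\beta/N\}\le tN
\end{equation}
for each fixed $t>0$. Condition on such a $b$ and on $R$.

A pattern in $R$ has $\beta\le N^{3/4-\delta/2}$ overwritten bits in expectation. W.o.p.\ it therefore has at most $N^{3/4}$, and $|\langle\tilde\xi^\mu,\sigma\rangle|\le\beta+\sqrt N\log N=o(N)$ for all $\mu$. This proves (a).

\medskip\noindent\textbf{Step 2: A uniform description of the landscape.}
Put $\Lambda=r\beta^n$ and $m(y)=\langle b,y\rangle/\beta$. Since $(N/k_*)^{(n-2)/2}=\sqrt{p/N^{n/2}}\ge N^{\varepsilon/2}$, the calculation in \eqref{eq:Lambda} gives $\Lambda\ge N^{n+\varepsilon/3}$. We claim that w.o.p., for $1\le d\le n$ and all $y_1,\dots,y_d\in[-1,1]^N$,
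\begin{equation}\label{eq:uniform}
c_d\sum_\mu D_d(\tilde\xi^\mu y_1,\dots,\tilde\xi^\mu y_d)
=\Lambda\Bigl(\mathbf 1[d=n]\prod_tm(y_t)+O(N^{-2n\delta})\Bigr).
\end{equation}

By \eqref{eq:color} and Lemma~\ref{lem:true}, the patterns outside $R$ contribute at most
\[
CN^{(n-d)/2}\bigl(\sqrt{pN}+N^{d/2}\bigr)N^{d/2}\le CN^n .
\]
For $\mu\in R$, write $\tilde\xi^\mu=b+\zeta^\mu$ and expand multilinearly. Consider a term with $j\ge1$ factors $\zeta^\mu$, summed over $\mu\in R$. By \eqref{eq:color}, Lemma~\ref{lem:true} and $\sqrt N\le\beta\le N$, it is at most
\[
CN^{(n-d)/2}\beta^{d-j}\bigl(\sqrt{rN}+N^{j/2}\bigr)N^{j/2}\le C\bigl(\sqrt r\,N\beta^{n-1}+N^n\bigr).
\]
The remaining term is $rc_dD_d(by_1,\dots,by_d)$. It is $O(rN\beta^{n-2})$ for $d<n$, because $c_{n-1}=0$. For $d=n$ it is $\Lambda\prod_tm(y_t)+O(r\ell\beta^{n-2})$.

After division by $\Lambda$, the total error is
\[
O\bigl(N^{-\varepsilon/3}+N/(\sqrt r\,\beta)+N/\beta^2\bigr).
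\]
Here $r\ge N^{3/4-\delta}$, $\beta\ge N^{3/4-\delta/2-o(1)}$ and $\delta\le1/60$, so the last two terms are $O(N^{-1/10})$. Since $2n\delta=\varepsilon/5\le1/10$, this proves \eqref{eq:uniform}.

By \eqref{eq:multi} and \eqref{eq:grad}, uniformly over states $x$ and $u\in[-1,1]^N$,
\begin{align}
N^{n-1}F(x)&=pc_0+\Lambda\bigl(m(x)^n+O(N^{-2n\delta})\bigr),\label{eq:F}\\
N^{n-1}\langle u,\phi(x)\rangle&=\Lambda\bigl(n\,m(u)\,m(x)^{n-1}+O(N^{-2n\delta})\bigr).\label{eq:phi}
\end{align}

\medskip\noindent\textbf{Step 3: The trigger, and part (b).}
W.o.p., every stored pattern satisfies
\[
\Bigl|\sum_{i\notin P}b_i\tilde\xi_i^\nu\Bigr|\le\ell+\sqrt\ell\log N=o(N^{-\delta}\beta).
\]
By \eqref{eq:flat}, every triggered cue then has $m\ge N^{-\delta}/2$. Since $F$ never decreases, \eqref{eq:F} shows that $|m|\ge N^{-\delta}/3$ along the whole trajectory. One flip changes $m$ by at most $2/\beta=o(N^{-\delta})$, so $m$ stays positive.

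Let $x$ be the fixed point at which the trajectory ends, and put $u=(\sigma-x)/2$. Each nonzero $u_i$ equals $-x_i$, so $\langle u,\phi(x)\rangle\le0$. Equation \eqref{eq:phi} now gives
\[
\frac1\beta\sum_{i:x_i\ne\sigma_i}|b_i|=m(u)=O(N^{-(n+1)\delta}).
\]
By \eqref{eq:flat}, $\dist(x,\sigma)\le tN+m(u)N/t$ for each fixed $t>0$. Hence $\dist(x,\sigma)=o(N)$, which proves (b).

\medskip\noindent\textbf{Step 4: Low-degree tests, and part (d).}
We use the standard second-moment calculation \cite{KWB}, with no conditioning. The monomials $\xi_S$, for $S\subseteq[p]\times[N]$, are orthonormal under the uniform law. By Cauchy--Schwarz it suffices to show
\[
\sum_{1\le|S|\le N^\delta}(\EE\tilde\xi_S)^2=o(1).
\]
Put $\theta_{\mu i}=b_i\mathbf 1[\mu\in R]$, and let primes denote an independent copy. Then
\[
\sum_{|S|=d}(\EE\tilde\xi_S)^2\le\frac{\|\EE\theta^{\otimes d}\|_2^2}{d!}
=\frac{\EE|R\cap R'|^d\;\EE\langle b,b'\rangle^d}{d!}.
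\]
The $t$th factorial moment of $|R\cap R'|$ is at most $(r^2/p)^t\le1$. So $\EE|R\cap R'|^d$ is at most the number of partitions of a $d$-set, which is at most $d!$.

In $\EE\langle b,b'\rangle^d$, only monomials with all exponents even survive. Since $|b_i|\le|v_i|$,
\[
\EE\langle b,b'\rangle^d\le\EE\langle v,v'\rangle^d\le(d\ell^2/N)^{d/2}\le N^{-\delta d/2}
\qquad\text{for }d\le N^\delta .
\]
Summing over $d\ge1$ proves (d).
\end{proof}

\end{document}
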